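# On the Optimality and Uniqueness of a Single Threshold for Binary Quantization of Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real input $X$ is observed through the channel $Y=X+N$, and the receiver keeps one bit $Z$ of $Y$. We prove that if $X$ and $N$ are independent and have log-concave densities, then a single threshold maximizes $I(X;Z)$ among all measurable binary quantizers. This holds at every signal-to-noise ratio, requires no symmetry, and remains true when the distribution of $Z$ is prescribed. Suppose further that the noise is smooth and strictly log-concave, and that its two hazard rates are log-concave, at least one strictly. Gaussian, logistic and Gumbel noise all qualify. We then prove that the mutual information is a strictly log-concave function of the threshold. The optimal binary quantizer is therefore unique up to relabeling, and bisection finds it. Examples show that neither log-concavity assumption, nor the hazard rate condition, can simply be dropped.

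## I. Introduction

A receiver with a one-bit converter usually compares its observation with a single threshold. Two questions arise when the goal is to preserve information about the channel input. Could a quantizer with several thresholds do better? If not, is the best threshold the only stationary one, so that a local search finds it?

Nguyen and Nguyen [1] study both questions for a binary input. There the posterior is described by one number, the likelihood ratio, and an optimal quantizer compares this number with a constant. A monotone likelihood ratio, which log-concave noise guarantees, then gives a single threshold.

For larger input alphabets, both this argument and its conclusion fail. Three input points in Gaussian noise can already require two thresholds. A positive answer must therefore use the shape of the input distribution.

We answer both questions for inputs with a log-concave density. These include uniform, exponential, Laplace, Gaussian and truncated Gaussian inputs, and their independent sums.

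1. For every log-concave noise, a single threshold is optimal. This holds for every convex objective and every prescribed output probability (Theorem 1).
2. For smooth, strictly log-concave noise satisfying a hazard rate condition, the mutual information is strictly log-concave in the threshold (Theorem 2). The optimal quantizer is then unique up to relabeling (Theorem 3).

In particular, the sign quantizer is the unique optimum for every symmetric log-concave input in Gaussian noise. Our results concern one-bit quantizers only.

Section II reviews earlier work and Section III states the problem. Sections IV and V establish the structure and the uniqueness of the optimum. Section VI gives examples.

## II. Related Work

For binary inputs, the likelihood ratio structure of optimal quantizers was established by Kurkoski and Yagi [3], [4], building on Burshtein et al. [5]. The preprint [1] also asserts that the optimal likelihood ratio is unique. That assertion is false in general (Example 5). The journal version [2] instead gives a procedure for finding all local optima.

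For larger discrete alphabets, [6] and [7] optimize within the class of threshold quantizers. Koch and Lapidoth [8] show that one threshold suffices in Gaussian noise when the input is also optimized under a power constraint. Here the input is given, and all quantizers compete.

When both $X$ and $N$ are Gaussian, the optimality of a half-line at each fixed output probability follows from Borell's theorem [9]; see Kindler, O'Donnell and Witmer [10]. Bobkov [11] showed that half-lines minimize perimeter for every log-concave measure on the line, which corresponds to the limit of vanishing noise. Theorem 1 covers all log-concave inputs and noises at every noise level.

Our proof begins with a slope bound whose Gaussian case is due to Bakry and Ledoux [12]. If both densities are symmetric, this bound and [11] already yield Theorem 1(a) by rearrangement. Without symmetry, different level sets may favor opposite half-lines, and that argument breaks down. We instead enlarge the class of channels and compute a second variation in the larger class. The instability of oscillating profiles under one integral constraint has a precedent in the work of Carr, Gurtin and Slemrod on phase transitions [13].

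Uniqueness under log-concavity is classical for squared error [14], [15], and was recently extended to certain scalar Bregman divergences [16]. In those problems each cell is represented by a number, whereas here it is represented by an entire posterior distribution. Our main tool is Prékopa's theorem [17]. We are not aware of an earlier log-concavity result for mutual information as a function of a threshold.

## III. Problem Description

Let $Y=X+N$, where $X$ and $N$ are independent real random variables with densities $p$ and $\phi$. A binary quantizer is a measurable map $Q:\mathbb R\to[0,1]$, with $Q(y)=P(Z=1\mid Y=y)$. Randomization and infinitely many thresholds are thus allowed. Quantizers that agree almost everywhere are identified.

The *profile* of $Q$ and its output probability are
$$W(x)=\int Q(y)\phi(y-x)\,dy,\qquad q=E\,W(X).$$
With $H$ denoting binary entropy in nats, the objective is
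$$I(X;Z)=H(q)-E\,H(W(X)).\tag{1}$$
A *single-threshold quantizer* is the indicator of $(h,\infty)$ or of $(-\infty,h)$ for some real $h$.

## IV. Optimal Quantizer Structure

We use the following notation.

1. $F$ is the distribution function of $N$, and $\bar F=1-F$.
2. $R(u)=\bar F(-u)$. The single-threshold quantizers have profiles $R(x-h)$ and $1-R(x-h)$, which we call *rising* and *falling arcs*.

**Assumptions:**

- **A1.** The densities $p$ and $\phi$ are log-concave. They may vanish outside an interval.
- **A2.** $\phi=e^{-U}$ on all of $\mathbb R$, where $U\in C^2$ and $U''>0$, and $\phi'$ is bounded.

Each statement says which assumptions it uses.

**Theorem 1.** *Assume A1. Let $\Psi$ be continuous and convex on $[0,1]$, and let $Q$ have profile $W$ with $0<q<1$.*

*(a) Some single-threshold quantizer has a profile $W^*$ satisfying*
$$E\,W^*(X)=E\,W(X),\qquad E\,\Psi(W^*(X))\ge E\,\Psi(W(X)).\tag{2}$$

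*(b) If also A2 holds, $\Psi$ is strictly convex, and $Q$ is not a single-threshold quantizer, then $W^*$ can be chosen to make the inequality strict.*

We will prove (2) for a larger class of functions, which need not be profiles of quantizers. Call a measurable $w:\mathbb R\to[0,1]$ *dominated* if some arc $W^*$ satisfies (2) with $w$ in place of $W$.

Under A2, $R$ is an increasing $C^2$ bijection from $\mathbb R$ onto $(0,1)$. Call a $C^1$ function $w:\mathbb R\to(0,1)$ *admissible* if
$$\frac{d}{dx}R^{-1}(w(x))\le1,\qquad \frac{d}{dx}R^{-1}(1-w(x))\le1.\tag{3}$$
A *zigzag* is a continuous function on $\mathbb R$ made of finitely many pieces of arcs, alternately rising and falling. The points where the pieces meet are its *turning points*.

The next three lemmas are proved in Appendices A–C.

**Lemma 1.** *Under A2, the profile of every quantizer with $0<q<1$ is admissible. Unless it is a single-threshold quantizer, both inequalities in (3) are strict at every $x$.*

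**Lemma 2.** *Assume A2.*

*(a) Every admissible function is a pointwise limit of zigzags.*

*(b) Fix $m\ge0$, $q\in(0,1)$ and a continuous $\Psi$ on $[0,1]$. Among zigzags with at most $m$ turning points and $E\,w(X)=q$, the maximum of $E\,\Psi(w(X))$ is attained.*

**Lemma 3.** *Suppose that densities $p_k\to p$ and $\phi_k\to\phi$ in $L^1$, that continuous functions $\Psi_k\to\Psi$ uniformly, and that $w_k\to w$ pointwise, with $0<E\,w(X)<1$. If each $w_k$ is dominated for $(p_k,\phi_k,\Psi_k)$, then $w$ is dominated for $(p,\phi,\Psi)$.*

**Proof of Theorem 1.**

*Step 1: zigzags are dominated when the data are smooth.* Assume A2. Assume also that $p=e^{-V}$ on $\mathbb R$ with $V\in C^2$ and $V''>0$, and that $\Psi\in C^2[0,1]$ with $\Psi''>0$. It suffices to show that a maximizer $w$ in Lemma 2(b) has no turning point.

Suppose that it has turning points $a_1<\dots<a_k$, with $k\ge1$. Put $a_0=-\infty$ and $a_{k+1}=\infty$, and write
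$$w(x)=R_i(x-h_i)\quad\text{on }(a_i,a_{i+1}),\qquad R_i\in\{R,1-R\}.$$
A rising arc and a falling arc cross exactly once, and transversally. We may therefore vary $\mathbf h=(h_0,\dots,h_k)$ freely in a neighborhood, letting $a_i(\mathbf h)$ be the crossing point of consecutive arcs. This gives a family $w_{\mathbf h}$ of zigzags with $k$ turning points.

For $\psi\in C^2[0,1]$, let $L(\mathbf h)=E\,\psi(w_{\mathbf h}(X))$ and $g_i=\psi\circ R_i$. The boundary terms in the first derivative cancel because $w_{\mathbf h}$ is continuous, so
$$\frac{\partial L}{\partial h_i}=-\int_{a_i}^{a_{i+1}}p(x)\,g_i'(x-h_i)\,dx.\tag{4}$$
Since $g_i'$ and $g_i''$ are bounded and continuous, $L$ is $C^2$.

Taking $\psi(u)=u$ shows that the constraint $E\,w_{\mathbf h}(X)=q$ has nonzero gradient. Hence there is a Lagrange multiplier $\theta$ such that, for $\psi(u)=\Psi(u)-\theta u$:

- all the derivatives (4) vanish at the maximizer;
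- the Hessian of $L$ there is negative semidefinite on a subspace of dimension $k\ge1$.

We show that this Hessian is in fact positive definite.

On each interval, $\psi'(w(x))$ is strictly monotone in the same direction as $w$. Since (4) vanishes, $g_i'(x-h_i)=\psi'(w(x))w'(x)$ changes sign exactly once, from negative to positive, at an interior point $c_i$. In particular, for $1\le i\le k$,
$$\alpha_i=g_{i-1}'(a_i-h_{i-1})>0,\qquad \beta_i=-g_i'(a_i-h_i)>0.$$

Move $\mathbf h$ along a line with velocity $\mathbf v$. Differentiating $g_{i-1}(a_i-h_{i-1})=g_i(a_i-h_i)$ gives
$$\dot a_i=\frac{\alpha_iv_{i-1}+\beta_iv_i}{\alpha_i+\beta_i}.$$
Differentiating (4) then gives
$$\ddot L=\sum_{i=0}^k v_i^2\int_{a_i}^{a_{i+1}}p(x)g_i''(x-h_i)\,dx-\sum_{i=1}^k p(a_i)\frac{(\alpha_iv_{i-1}+\beta_iv_i)^2}{\alpha_i+\beta_i}.\tag{5}$$

The density $p$ vanishes at infinity, and $p'=-V'p$ is integrable because $p$ is unimodal. Integration by parts therefore turns the $i$-th integral in (5) into
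$$p(a_i)\beta_i+p(a_{i+1})\alpha_{i+1}+\gamma_i.$$
Here terms at infinite endpoints are omitted, and
$$\gamma_i=\int_{a_i}^{a_{i+1}}\big(V'(x)-V'(c_i)\big)\,p(x)\,g_i'(x-h_i)\,dx.$$
The constant $V'(c_i)$ could be inserted because (4) vanishes. By strict log-concavity of $p$, both $V'(x)-V'(c_i)$ and $g_i'(x-h_i)$ have the sign of $x-c_i$. Hence $\gamma_i>0$. Substituting into (5),
$$\ddot L=\sum_{i=0}^k\gamma_iv_i^2+\sum_{i=1}^k p(a_i)\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}(v_i-v_{i-1})^2.\tag{6}$$
This is positive for every $\mathbf v\ne0$, which is a contradiction.

*Step 2: admissible functions are dominated under A1 and A2.* For the smooth data of Step 1, this follows from Lemmas 2(a) and 3.

For a general log-concave $p$, convolve with a centered Gaussian of variance $1/k$, multiply by $e^{-x^2/k}$, and normalize. The resulting densities meet the conditions of Step 1 and converge to $p$ in $L^1$. Approximate $\Psi$ uniformly by its $k$-th Bernstein polynomial, which is convex, plus $u^2/k$. Lemma 3 completes this step.

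*Step 3: part (a).* Smooth $\phi$ in the same way, obtaining densities $\phi_k$ that satisfy A2. The profiles of $Q$ under $\phi_k$ converge uniformly to $W$. They are dominated by Lemma 1 and Step 2, so Lemma 3 gives (2).

*Step 4: part (b).* Choose a compactly supported $C^1$ function $\eta$ with $E\,\eta(X)=0$ and $P(\eta(X)\ne0)>0$. By Lemma 1, $W$ satisfies (3) with a uniform margin on the support of $\eta$. For small $\varepsilon>0$, both $W+\varepsilon\eta$ and $W-\varepsilon\eta$ are therefore admissible, and both have mean $q$. By strict convexity, one of them has a strictly larger objective than $W$. That function is dominated by Step 2. ∎

**Corollary 1.** *Under A1, a single-threshold quantizer maximizes $I(X;Z)$. If A2 also holds, every maximizer is a single-threshold quantizer. Both statements remain true when $P(Z=1)\in(0,1)$ is prescribed.*

**Proof.** Apply Theorem 1 with $\Psi=-H$. Without a constraint, a best threshold exists because (1) is continuous in $h$ and tends to zero as $h\to\pm\infty$. ∎

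**Remark:** A single threshold is also optimal when $Z$ must cross a further discrete memoryless channel. If that channel has rows $P_0$ and $P_1$, take $\Psi(u)$ to be minus the entropy of $uP_1+(1-u)P_0$.

The slope bound also settles the most common discrete constellation.

**Corollary 2.** *Let $X$ be uniform on $M\ge2$ equally spaced points, and let $\phi$ be even and satisfy A2. Then a single-threshold quantizer maximizes $I(X;Z)$.*

**Proof.** Take the points to be $d,2d,\dots,Md$. By symmetry of the noise, (3) says that $f=R^{-1}(W)$ is 1-Lipschitz. The sequence $f(jd)$ thus moves by steps of at most $d$, so its sorted values $f_1\le\dots\le f_M$ have gaps of at most $d$.

Choose $h$ with $\sum_jR(jd-h)=\sum_jR(f_j)$. Since $jd-h-f_j$ is nondecreasing in $j$, the differences $R(jd-h)-R(f_j)$ are first nonpositive and then nonnegative. Hence $(R(jd-h))_j$ majorizes $(R(f_j))_j$. The claim follows from (1) and the concavity of $H$. ∎

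## V. Uniqueness of the Optimal Quantizer

Let
$$I(h)=I\big(X;\mathbf 1\{Y>h\}\big),\qquad q(h)=P(Y>h).$$
Uniqueness requires one more condition on the noise.

- **A3.** The hazard rates $\phi/\bar F$ and $\phi/F$ are log-concave, and at least one is strictly log-concave.

We use two published results.

*Prékopa [17].* Integrating a log-concave function over some of its variables yields a log-concave function of the remaining ones. In particular, a log-concave density has a log-concave distribution function.

*Dubuc [18].* Let $f_0,f_1,f$ be nonnegative functions on $\mathbb R$ with finite positive integrals, and suppose that $f(\frac{z_0+z_1}2)^2\ge f_0(z_0)f_1(z_1)$ for all $z_0,z_1$. If $(\int f)^2=\int f_0\int f_1$, then for some $b>0$ and $\kappa\in\mathbb R$,
$$f_0(z-\kappa)=b\,f(z),\qquad f_1(z+\kappa)=f(z)/b\qquad\text{a.e.}\tag{7}$$

Formula (1) is a difference of entropies, to which these results do not apply. We first rewrite it as the integral of a minimum.

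**Lemma 4.** *Under A2,*
$$I(h)=\int_{\mathbb R}\min\{A(h,z),B(h,z)\}\,dz,\tag{8}$$
*where*
$$A(h,z)=\frac{\phi(z)}{F(z)}\,P(Y\le h\mid N>z),\qquad B(h,z)=\frac{\phi(z)}{\bar F(z)}\,P(Y>h\mid N\le z).$$

**Proof.** Put $W=\bar F(h-X)$ and $q=q(h)$. Expand $-H$ around $q$ with the integral form of the remainder, and take expectations:
$$I(h)=\int_0^q\frac{E(c-W)_+}{c(1-c)}\,dc+\int_q^1\frac{E(W-c)_+}{c(1-c)}\,dc.$$
Since $E(W-c)_+-E(c-W)_+=q-c$, the numerator in both integrals equals
$$m_h(c)=\min\{E(c-W)_+,\,E(W-c)_+\}.$$
Substitute $c=\bar F(z)$. By independence,
$$E(c-W)_+=P(Y\le h,\,N>z),\qquad E(W-c)_+=P(Y>h,\,N\le z).$$
The new integrand is therefore
$$\frac{\phi(z)}{F(z)\bar F(z)}\,m_h(\bar F(z))=\min\{A(h,z),B(h,z)\}.\tag{9}$$
This proves (8). ∎

The weight $\phi/(F\bar F)$ in (9) is not log-concave for Gaussian noise. This is why part of it has been absorbed into the conditional probabilities. The next lemma, proved in Appendix D, shows that these are log-concave.

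**Lemma 5.** *Assume A1 and A2, and suppose that $\phi/\bar F$ is log-concave. Then $P(Y\le h\mid N>z)$ is jointly log-concave in $(h,z)$.*

**Theorem 2.** *Under A1–A3, $I(h)$ is positive and strictly log-concave on $\mathbb R$.*

**Proof.** The variable $\bar F(h-X)$ is not constant, so $I(h)>0$.

Lemma 5 and A3 show that $A$ is jointly log-concave. The same argument applied to $(-X,-N)$ shows that $B$ is jointly log-concave. A minimum of log-concave functions is log-concave, so $I$ is log-concave by (8) and Prékopa's theorem.

For strictness, we first note that $m_h$ attains its maximum only at $c=q(h)$. Indeed, it is positive there, it vanishes at $0$ and $1$, and it is convex on each of $[0,q(h)]$ and $[q(h),1]$.

If $I$ is not strictly log-concave, then $I(\bar h)^2=I(h_0)I(h_1)$ for some $h_0<h_1$ with midpoint $\bar h$. Let $f_0,f_1,f$ be the integrands in (8) at $h_0,h_1,\bar h$. Dubuc's theorem gives (7), which holds everywhere by continuity.

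After a reflection if necessary, we may suppose that $\phi/F$ is the strictly log-concave hazard rate. Choose $z$ with $\bar F(z)=q(\bar h)$, so that $f(z)=A(\bar h,z)>0$. If $\kappa\ne0$, then
$$f(z)^2=f_0(z-\kappa)f_1(z+\kappa)\le A(h_0,z-\kappa)A(h_1,z+\kappa)<A(\bar h,z)^2,$$
which is impossible.

Thus $\kappa=0$, and (9) shows that $m_{h_0}$ and $m_{h_1}$ are proportional. They have the same maximizer, so $q(h_0)=q(h_1)$. This is also impossible, because $Y$ has a positive density. ∎

**Theorem 3.** *Under A1–A3, $I(h)$ has exactly one stationary point $h^*$. The only binary quantizers that maximize $I(X;Z)$ are $\mathbf 1\{y>h^*\}$ and its complement.*

**Proof.** If $|\phi'|\le C$, then $\min(F,\bar F)\ge\phi^2/(2C)$. Hence $\phi\ln(F/\bar F)$ is bounded, and we may differentiate (1) under the expectation:
$$I'(h)=E\left[\phi(h-X)\ln\frac{F(h-X)\,q(h)}{\bar F(h-X)\,(1-q(h))}\right].\tag{10}$$
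By Theorem 2, $I'/I$ is strictly decreasing. Since $I$ is positive and vanishes at both infinities, $I'$ has exactly one zero, where $I$ is largest. Corollary 1 excludes all other quantizers. ∎

**Algorithmic implication.** Expression (10) is positive for $h<h^*$ and negative for $h>h^*$. Repeated doubling finds an interval containing $h^*$. If its length is $D$, then $\lceil\log_2(D/\varepsilon)\rceil$ evaluations of the sign of (10) locate $h^*$ to within $\varepsilon$. Under A1–A3, bisection thus solves the optimization over all measurable binary quantizers.

## VI. Examples

### A. Channels with a Unique Optimal Quantizer

**Example 1 (Gaussian and logistic noise).** For standard Gaussian noise,
$$\frac{\bar F(z)}{\phi(z)}=\int_0^\infty e^{-zs-s^2/2}\,ds.$$
This Laplace transform is strictly log-convex, so A3 holds by symmetry. For standard logistic noise the hazard rates are $F$ and $\bar F$, which are strictly log-concave. Both noises satisfy A2, and scaling preserves the assumptions.

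Theorem 3 therefore applies to every log-concave input at every noise level. If $p$ is even, then $I$ is even, and uniqueness forces $h^*=0$.

**Example 2 (noncoherent Rayleigh fading).** Let $\tilde Y=GS+\tilde N$, where $G,\tilde N\sim\mathcal{CN}(0,1)$ and $S\sim\mathcal{CN}(0,P)$ are independent, and the receiver does not know $G$. Then
$$\ln|\tilde Y|^2=X+N,\qquad X=\ln(1+|S|^2),$$
where $N$ is independent of $S$ and has the Gumbel density $e^{z-e^z}$. The density of $X$ is $P^{-1}\exp(x-(e^x-1)/P)$ on $x\ge0$. Neither density is symmetric, but A1 and A2 hold.

One hazard rate is $e^z$. The other has logarithmic derivative $1-s/(1-e^{-s})$ with $s=e^z$, which is strictly decreasing. Hence A3 holds.

The phase of $\tilde Y$ is independent of $(S,|\tilde Y|)$, so it only provides randomization, and $I(S;Z)=I(X;Z)$. The most informative bit of $\tilde Y$ is therefore an energy detector, and its threshold is unique.

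### B. Role of the Assumptions

**Example 3 (input not log-concave).** Let $X$ equal $-d,0,d$ with probabilities $\frac14,\frac12,\frac14$, in standard Gaussian noise. As $d\to\infty$, the two thresholds $\pm d/2$ give $I(X;Z)\to\ln2$.

A single threshold is at distance less than $d/2$ from at most one input point. By convexity of mutual information in the channel, it gives at most $H(\frac14)+o(1)$, and $H(\frac14)<\ln2$.

**Example 4 (noise not log-concave).** Let $X$ and $G$ be standard Gaussian, and let $N=G+\xi$, where $\xi=\pm d$ with equal probability. Take all three variables independent. Let $I_0>0$ be the optimum for the noise $G$ alone.

As $d\to\infty$, the indicator of $(-d,0)\cup(d,\infty)$ achieves $I_0-o(1)$. A single threshold is far from at least one of $\pm d$, so it gives
$$I(X;Z)\le I(X;Z\mid\xi)\le I_0/2+o(1).$$

**Example 5 (no hazard rate condition).** Let $N$ be uniform on $[-1,1]$, and let $X$ be uniform on $[-\varepsilon,\varepsilon]$ with $\varepsilon=1/20$. Bounding relative entropy by the $\chi^2$ divergence gives $I(0)\le E X^2\le\varepsilon^2$.

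At $h=1$, the event $Z=1$ has probability at least $\varepsilon/8$ and implies $X>0$. Hence
$$I(1)\ge(\varepsilon/8)\ln2>\varepsilon^2\ge I(0).$$
Since $I$ is even, there are at least two optimal thresholds. The strict inequality persists when $\phi$ is slightly smoothed as in the proof of Theorem 1. Thus A1 and A2 do not imply uniqueness.

The same bounds hold for the equiprobable binary input $X=\pm\varepsilon$. After smoothing, its likelihood ratio is strictly monotone, so this channel contradicts Theorem 3 and Corollary 1(b) of the preprint [1].

## VII. Conclusion

When the input and the independent additive noise have log-concave densities, one threshold preserves as much mutual information as any binary quantizer. For noise satisfying A2 and A3, including Gaussian noise, the information is strictly log-concave in the threshold. The optimum is then unique up to relabeling and can be found by bisection. Whether interval quantizers are optimal and unique for three or more output levels is not settled here.

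## Appendix

### A. Proof of Lemma 1

Since $\phi>0$ and $0<q<1$, the profile takes values in $(0,1)$. The derivative $\phi'$ is integrable by unimodality, so $W$ is $C^1$, with
$$W'(x)=\int Q(y)\,U'(y-x)\,\phi(y-x)\,dy.$$
Fix $x$, and choose $h$ with $R(x-h)=W(x)$. Then $\int(\mathbf 1\{y>h\}-Q(y))\phi(y-x)\,dy=0$, and therefore
$$R'(x-h)-W'(x)=\int\big(\mathbf 1\{y>h\}-Q(y)\big)\big(U'(y-x)-U'(h-x)\big)\phi(y-x)\,dy.$$
As in the Neyman–Pearson lemma, the integrand is nonnegative. Since $U'$ is strictly increasing, the integral vanishes only if $Q=\mathbf 1\{y>h\}$ almost everywhere. Dividing by $R'(x-h)$ gives the first inequality in (3) and its equality case. Apply the same argument to $1-Q$ for the second. ∎

### B. Proof of Lemma 2

Both admissible functions and zigzags satisfy, for $x<x'$,
$$R^{-1}(w(x'))-R^{-1}(w(x))\le x'-x,\tag{11}$$
together with the same inequality for $1-w$. They are also Lipschitz with constant $\max\phi$.

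(a) Use the grid $x_j=j/k$ with $|j|\le k^2$. On $[x_j,x_{j+1}]$, consider the rising arc that meets $w$ at $x_j$ and the falling arc that meets $w$ at $x_{j+1}$. By (11), both lie on or above $w$ in this interval. Their minimum therefore agrees with $w$ at both endpoints.

Join these minima, and continue outside the grid along rising arcs. Consecutive pieces with the same direction belong to the same arc, so the result is a zigzag. The common Lipschitz bound gives pointwise convergence to $w$ as $k\to\infty$.

(b) The feasible set contains an arc, so it is nonempty. By the Arzelà–Ascoli theorem, a maximizing sequence has a locally uniformly convergent subsequence. Its limit $w$ has mean $q$ and attains the supremum.

If the subsequence tended to $0$ at one point, (11) and its counterpart for $1-w$ would force it to tend to $0$ everywhere. The same applies to the value $1$. Thus $0<w<1$.

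Passing to a further subsequence, we may assume that the number and directions of the pieces are fixed, and that the turning points converge in $[-\infty,\infty]$. Between distinct limits of turning points, the shifts of the arcs converge to finite values because $0<w<1$. Hence $w$ is a zigzag with at most $m$ turning points. ∎

### C. Proof of Lemma 3

Pass to a subsequence on which the dominating arcs have the same direction and their thresholds converge to some $h\in[-\infty,\infty]$. The noise distribution functions converge uniformly, so these arcs converge pointwise.

By dominated convergence and $p_k\to p$ in $L^1$, both relations in (2) pass to the limit. An infinite $h$ would give a limiting mean of $0$ or $1$. Hence $h$ is finite, and the limiting arc dominates $w$. ∎

### D. Proof of Lemma 5

Let $\ell=-\ln\bar F$, an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and let $\lambda=\ell'=\phi/\bar F$. Since $\lambda(z)=E[U'(N)\mid N>z]>U'(z)$, we have
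$$\lambda'=\lambda(\lambda-U')>0.$$
Define $T(z,s)>z$ by
$$\ell(T(z,s))=\ell(z)+e^s.\tag{12}$$
We claim that $T$ is jointly convex. The calculation follows the classical convexity test for quasi-arithmetic means [19, Ch. III].

Put $\omega=\lambda^2/\lambda'$. Log-concavity of $\lambda$ means that $\lambda\lambda''\le(\lambda')^2$, and so
$$\omega'=2\lambda-\frac{\lambda^2\lambda''}{(\lambda')^2}\ge\lambda.$$
Integrating from $z$ to $T$ and using (12) gives
$$\omega(T)\ge\omega(z)+e^s.\tag{13}$$

Move $(z,s)$ along a line with velocity $(u,v)$. Differentiating (12) twice yields
$$\lambda(T)\dot T=\lambda(z)u+e^sv,\qquad \lambda(T)\ddot T=\lambda'(z)u^2+e^sv^2-\lambda'(T)\dot T^2.$$
By the Cauchy–Schwarz inequality and (13),
$$\lambda'(T)\dot T^2=\frac{(\lambda(z)u+e^sv)^2}{\omega(T)}\le\frac{\omega(z)+e^s}{\omega(T)}\big(\lambda'(z)u^2+e^sv^2\big)\le\lambda'(z)u^2+e^sv^2.$$
Thus $\ddot T\ge0$, which proves the claim.

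Given $N>z$, the variable $\ell(N)-\ell(z)$ is standard exponential, so its logarithm has density $e^{s-e^s}$. Writing $F_X$ for the distribution function of $X$, we obtain
$$P(Y\le h\mid N>z)=\int_{\mathbb R}F_X\big(h-T(z,s)\big)\,e^{s-e^s}\,ds.$$
The function $F_X$ is nondecreasing and log-concave, and $h-T(z,s)$ is concave. The integrand is therefore log-concave in $(h,z,s)$. Prékopa's theorem completes the proof. ∎
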